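# Oracle complexity of tensor methods in smooth convex optimization, uniformly in the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal tensor methods are known to be optimal only up to factors that depend on their order $p$. We remove this dependence. For convex functions with arbitrary prescribed Lipschitz constants $M_0,\dots,M_p$ of the function and its derivatives, we find the dimension-free deterministic oracle complexity up to absolute constants. The answer is governed by a truncated Denjoy–Carleman sum, and it can be much smaller than the best of the single-order complexities. For example, if $M_1$ alone and $M_p$ alone each give the classical estimate $S\ge p$, then the two together give $\Theta(S(\ln p/p)^{2/3})$. The optimal method is of Monteiro–Svaiter type and uses a model whose degree decreases with the distance from the query point. We also find the sharp dependence on $p$ in the classical case of one constant. For analytic convex functions with Cauchy-type derivative bounds, we find the complexity at high accuracy when $p$ is at least the logarithm of the inverse accuracy. All problem constants are assumed known, and only oracle calls are counted.

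## Introduction

We study the problem
$$f(x)\to\min_{x\in\mathbb R^n},\tag{1}$$
where $f$ is convex, $p\ge1$ times differentiable, and
$$\|\nabla^kf(y)-\nabla^kf(x)\|\le M_k\|y-x\|,\qquad x,y\in\mathbb R^n,\quad k=0,\dots,p.\tag{2}$$
Vectors carry the Euclidean norm and tensors the induced multilinear norm. The constants are positive and $M_p<\infty$. The others may be infinite. Some minimizer $x_*$ lies within distance $R$ of the starting point $x^0$, and $f_*=f(x_*)$.

One oracle call at $x$ returns $\nabla^kf(x)$ for all $k\le p$. Let $\mathcal N$ be the least number of calls with which, in every dimension, a deterministic method can guarantee $f(x)-f_*\le\varepsilon$. The method knows $M_0,\dots,M_p$, $R$ and $\varepsilon$. The signs $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$ hide **absolute** constants, independent of $p$.

Our aim is to determine $1+\mathcal N$ up to such constants.

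It turns out that bounds on derivatives of different orders reinforce one another. Jointly they determine the radius within which one oracle answer fixes the gradient to a given accuracy. This radius is a quantity from the theory of quasi-analytic functions, and it determines the complexity.

## Statement of the question

Hypothesis 1 of [Gasnikov et al., 2018] proposes an estimate whose dimension-free part is
$$S=\min_{0\le k\le p}S_k,\qquad S_k=\left(\frac{M_kR^{k+1}}{\varepsilon}\right)^{2/(3k+1)}.\tag{3}$$
That paper attains the term $S_p$ in the number of iterations by combining the scheme of [Monteiro, Svaiter, 2013] with the tensor step of [Nesterov, 2021]; see also [Bubeck et al., 2019]. The logarithmic cost of the line search was removed in [Kovalev, Gasnikov, 2022; Carmon et al., 2022].

The lower bounds on the error in [Arjevani et al., 2019; Nesterov, 2021] have the form $C^{-p}M_pR^{p+1}/(p!\,N^{(3p+1)/2})$. They give about $p^{-2/3}S_p$ calls. Constructions that smooth a maximum of affine functions [Agarwal, Hazan, 2018; Garg et al., 2021] also lose factors depending on $p$. Moreover, the lower bounds known to us for general $p$ prescribe only one constant.

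For fixed $p$ these factors are immaterial. But the minimum in (3) invites us to optimize over the order, and for very smooth functions the best order grows as $\varepsilon\to0$.

**Question 1.** *What is the complexity of the class (2) when $p$ is a parameter? Is it always enough to use the best single order?*

To state the answer, define for $\gamma>0$
$$\rho(\gamma)=\min\{h_1+\dots+h_p:\ h_k>0,\ \ h_1\cdots h_k\ge\gamma/M_k,\ \ k=1,\dots,p\}.\tag{4}$$

**Proposition 1.**

1. *Problem (4) has a solution with $h_1\ge\dots\ge h_p$. Its $k$-th constraint is an equality if $k=p$ or $h_k>h_{k+1}$.*
2. *The function $\rho$ is nondecreasing, $\rho(K\gamma)\le K\rho(\gamma)$ for $K\ge1$, and $\rho(\gamma)\ge k(\gamma/M_k)^{1/k}$ for $1\le k\le p$.*
3. *We have $D(\gamma)/e\le\rho(\gamma)\le D(\gamma)$, where*
$$D(\gamma)=\sum_{k=1}^p\ \max_{k\le l\le p}\,(\gamma/M_l)^{1/l}.$$

Thus $\rho$ is equivalent to a truncated Denjoy–Carleman sum [Hörmander, 1983, §1.3]. For $c>0$ put
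$$\gamma_j=\frac{2^j\varepsilon}{c},\qquad T(c)=\sum_{j\ge0:\ \gamma_j\le M_0}\left\lfloor\frac{c}{\rho(\gamma_j)}\right\rfloor.\tag{5}$$
The sum is finite and nondecreasing in $c$. Let
$$N_*=\max\{N\in\{1,2,\dots\}:\ T(R/\sqrt N)\ge N\},\tag{6}$$
with $N_*=0$ if there is no such $N$. We shall prove that $1+\mathcal N\asymp1+N_*$.

## Scheme of the optimal method

We first replace the Taylor polynomial. Fix $\gamma$ and take $h$ from Proposition 1. Let $k_1<\dots<k_r=p$ be the indices with $h_k>h_{k+1}$ or $k=p$, and put $k_0=0$. Divide $[0,\rho(\gamma)/e]$, from left to right, into intervals $I_r,I_{r-1},\dots,I_1$ of lengths
$$|I_i|=(k_i-k_{i-1})h_{k_i}/e.$$
Given a point $x$ and a unit vector $v$, define a piecewise polynomial $P(s)$ as follows.

- On $I_r$ it is the Taylor polynomial of degree $p-1$ of $s\mapsto\nabla f(x+sv)$ at zero.
- On $I_i$, $i<r$, it is the Taylor polynomial of degree $k_i-1$ of the preceding piece, taken at the left end of $I_i$.

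Put $V_{x,\gamma}(x+sv)=P(s)$. By linearity,
$$V_{x,\gamma}(x+sv)=\sum_{k=0}^{p-1}\omega_k(s)\,\nabla^{k+1}f(x)[v]^k.$$
The scalar functions $\omega_k$ are continuous, do not depend on $f$, and equal $s^k/k!$ near zero. Hence $V_{x,\gamma}$ is a continuous vector field determined by one oracle call.

**Proposition 2.** *If $\|y-x\|\le\rho(\gamma)/e$, then*
$$\|V_{x,\gamma}(y)-\nabla f(y)\|\le\frac{e\gamma}{\rho(\gamma)}\|y-x\|.$$

Formula (6) now has a simple informal meaning. Suppose the solution is at distance $c$ and the residual is $c\gamma$. A step of length $\rho(\gamma)$ gains about $\gamma\rho(\gamma)$, so halving the residual takes about $c/\rho(\gamma)$ steps. This gives the sum (5). The effect of acceleration is to replace the distance $R$ by $R/\sqrt N$.

Fix an integer $N\ge1$ and put $c=R/\sqrt N$. For all $j\in\mathbb Z$, with $\gamma_j$ as in (5), define
$$n_j=\max\Big\{1,\frac c{\rho(\gamma_j)}\Big\},\qquad t_j=\frac c{en_j},\qquad L_j=\frac{2\gamma_j}{t_j},\qquad \hat A_j=\frac{n_j^2}{L_j}=\frac{n_jc^2}{2^{j+1}e\,\varepsilon}.$$
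Let $J$ be the least $j\ge0$ for which $\gamma_j>M_0$ or $\rho(\gamma_j)>c$. The nonzero terms of (5) are exactly those with $0\le j<J$.

**Algorithm 1.** Start with $A=0$ and $y=u=x^0$. While $A<R^2/(2\varepsilon)$, repeat the following steps.

1. Let the *level* $j$ be the least integer $j<J$ with $\hat A_j\le A$. If there is none, let $j=J$.
2. Find $a>0$ from $L_ja^2=A+a$. Put $A'=A+a$ and $x=(Ay+au)/A'$.
3. Call the oracle at $x$. Find $z$ and $\theta\in(0,1]$ such that
$$\theta V_{x,\gamma_j}(z)+L_j(z-x)=0,\qquad\|z-x\|\le t_j,$$
with $\|z-x\|=t_j$ if $\theta<1$.
4. Call the oracle at $z$. Replace $(A,y,u)$ by
$$A^+=A+\theta a,\qquad y^+=\frac{(1-\theta)Ay+\theta A'z}{A^+},\qquad u^+=u-\theta a\nabla f(z).$$

Return $y$.

Step 3 is solvable: apply Brouwer's theorem to the map that sends $z$ to the projection of $x-V_{x,\gamma_j}(z)/L_j$ onto the ball $\|z-x\|\le t_j$.

**Theorem 1.** *For every $p\ge1$, all constants in (2), and all $R,\varepsilon>0$,*
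$$\lfloor N_*/1600\rfloor\le\mathcal N\le140\,(N_*+1).$$
*The upper bound is attained with $N=N_*+1$: by Algorithm 1 if $\gamma_0\le M_0$, and by $N$ steps of the subgradient method otherwise. The lower bound holds in every dimension $n\ge2\lfloor N_*/1600\rfloor$.*

There are two main new ingredients:

1. the model $V_{x,\gamma}$, which uses the constants $M_1,\dots,M_p$ at once, together with its schedule of levels;
2. a hard function assembled from blocks with different gradient scales, each smoothed at its own radius $\rho(\gamma_j)$.

The damping by $\theta$ in step 4 is due to [Carmon et al., 2022]. A regularization schedule fixed in advance appears in [Kovalev, Gasnikov, 2022]. The proof of Proposition 2 adapts the argument of [Bang, 1953] for the Denjoy–Carleman theorem. Repeated convolution with unequal widths is the classical tool for the converse direction of that theorem [Hörmander, 1983, §1.3]. Smoothing by compactly supported product kernels is used for lower bounds in [Loginov et al., 2026].

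## Discussion of the results

We begin with the classical class.

**Corollary 1.** *If only $M_p$ is finite and $\kappa=M_pR^{p+1}/\varepsilon$, then*
$$1+\mathcal N\asymp1+\min\left\{\kappa^{2/(3p+1)},\ \frac{\kappa^{2/(p+1)}}{p^2}\right\}.$$

For $S_p\ge p$ the answer is therefore $\Theta(S_p)$, which improves the earlier lower bounds by the factor $p^{2/3}$. For $S_p<p$ there is a second regime with a different exponent. We claim no novelty for the upper bound $O(1+S_p)$ itself.

**Corollary 2.** *For the class (2) and $S$ from (3),*
$$p^{-2/3}S\lesssim1+\mathcal N\lesssim1+S.$$

So (3) is valid with an absolute constant. For fixed $p$ it is tight even when all the $M_k$ are prescribed together. Corollary 1 shows that neither side can be improved. For growing $p$, however, the second part of Question 1 has a negative answer.

**Corollary 3.** *Let $p\ge2$, let only $M_1$ and $M_p$ be finite, and let $S_1=S_p=S\ge p$. With either constant alone, $1+\mathcal N\asymp S$. With both,*
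$$1+\mathcal N\asymp S\,(\ln p/p)^{2/3}.$$

Next consider convex functions that satisfy (2) for **all** $k\ge1$ with
$$M_k=G\,k!/\delta^k.\tag{7}$$
These functions are analytic. For example, an average of logistic losses with feature vectors of norm at most one satisfies (7) with $G=1$ and $\delta=\pi/2$. The oracle still has order $p$.

**Theorem 2.** *Let $\ell=\ln(G\delta/\varepsilon)$ and suppose $p\ge\ell\ge\max\{4,\ln(R/\delta)\}$. Put*
$$\Lambda=\ln(1+p/\ell),\qquad K=\frac R{\delta\Lambda}.$$
*The dimension-free deterministic complexity of the class (7) satisfies*
$$1+\mathcal N\asymp1+\min\{K^2,\ (K\ell)^{2/3}\}.$$

For $R\ge\delta$, no single constant in (7) gives a better order than this expression with $\Lambda=1$. This follows from Corollary 1 with $\kappa=k!\,e^\ell(R/\delta)^{k+1}$ and the inequality $k!\,e^\ell\ge\ell^{k+1}/(k+1)$. The power $2/3$ of $K$ is familiar from ball optimization oracles [Carmon et al., 2020]. Theorem 2 identifies the effective radius $\delta\Lambda$ and the exact power of the logarithm.

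Several questions remain open. We do not bound the arithmetic cost of step 3, and Algorithm 1 needs to know the constants. It would also be natural to include the dimension in (6), uniformly in $p$.

## Proof of the main Theorem 1

*Proof of Proposition 1.* The last constraint in (4) keeps every coordinate away from zero on bounded sets, so the minimum is attained. Sorting in decreasing order does not decrease any partial product. If the last constraint were strict, we could decrease $h_p$. If $h_k>h_{k+1}$ and the $k$-th constraint were strict, we could replace this pair by $(h_k/s,\,sh_{k+1})$ with $s>1$ close to $1$, which decreases the sum. This proves item 1.

In item 2, monotonicity is clear. Multiplying $h_1$ by $K$ gives the second claim. The inequality of arithmetic and geometric means gives the third.

The terms of $D(\gamma)$ are nonincreasing and form a feasible point of (4), so $\rho\le D$. For the sorted solution, the means $(h_1\cdots h_k)^{1/k}$ are nonincreasing. Each of them is therefore at least the $k$-th term of $D$. Carleman's inequality $\sum_k(h_1\cdots h_k)^{1/k}\le e\sum_kh_k$ completes the proof. □

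*Proof of Proposition 2.* Put $d(s)=\nabla f(x+sv)-P(s)$, $B_0=\gamma$, and $B_k=\gamma e^k/(h_1\cdots h_k)$. Then $B_{k+1}/B_k=e/h_{k+1}$. By Proposition 1, $M_{k_i}=e^{-k_i}B_{k_i}$. On $I_i$ define
$$\beta(s)=\max\Big\{e^{-k_i},\ \max_{0\le k<k_i}\|d^{(k)}(s)\|/B_k\Big\}.$$
On this interval $P$ has degree less than $k_i$, so $d^{(k_i-1)}$ is $M_{k_i}$-Lipschitz. Hence, almost everywhere on $I_i$,
$$\frac{\|d^{(k+1)}(s)\|}{B_k}\le\frac e{h_{k+1}}\beta(s)\le\frac e{h_{k_i}}\beta(s),\qquad0\le k<k_i.\tag{8}$$
By Gronwall's inequality, $\ln\beta$ grows on $I_i$ at rate at most $e/h_{k_i}$. Its total growth there is at most $k_i-k_{i-1}$.

We have $\beta(0)=e^{-p}$, and the derivatives of $d$ of order less than $k_i$ are continuous at the left end of $I_i$. By induction, $\beta=e^{-k_i}$ at that point.

Put $t=\rho(\gamma)/e$ and $\alpha=e/h_1$. The rates $e/h_{k_i}$ are at least $\alpha$, and their integral from the left end of $I_i$ to $t$ equals $k_i$. Thus $\beta(s)\le e^{-\alpha(t-s)}$ on $[0,t]$. The first inequality in (8), with $k=0$, now gives
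$$\|d(s)\|\le\gamma\big(e^{-\alpha(t-s)}-e^{-\alpha t}\big).$$
The right side is convex in $s$, vanishes at $0$, and is at most $\gamma$ at $t$. So it is at most $\gamma s/t$. □

**Lemma 1** (cf. [Monteiro, Svaiter, 2013; Carmon et al., 2022]). *Let $\Phi=A(f(y)-f_*)+\frac12\|u-x_*\|^2$. Each iteration of Algorithm 1 satisfies*
$$\Phi^+\le\Phi-\tfrac38A'L_j\|z-x\|^2.$$

*Proof.* Write $g=\nabla f(z)$ and $L=L_j$. Since $t_j\le\rho(\gamma_j)/e$, Proposition 2 gives
$$\|\theta g+L(z-x)\|=\theta\|g-V_{x,\gamma_j}(z)\|\le\tfrac L2\|z-x\|.$$
Squaring, we obtain
$$\theta\langle g,z-x\rangle+\frac{\theta^2}{2L}\|g\|^2\le-\tfrac38L\|z-x\|^2.\tag{9}$$
Convexity and the definition of $x$ give
$$A^+(f(y^+)-f_*)\le(1-\theta)A(f(y)-f_*)+\theta A'(f(z)-f_*),$$
$$A'(f(z)-f_*)\le A(f(y)-f_*)+A'\langle g,z-x\rangle+a\langle g,u-x_*\rangle.$$
Since $a^2=A'/L$, we also have
$$\tfrac12\|u^+-x_*\|^2=\tfrac12\|u-x_*\|^2-\theta a\langle g,u-x_*\rangle+\frac{\theta^2A'}{2L}\|g\|^2.$$
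Together these bound $\Phi^+-\Phi$ by $A'$ times the left side of (9). □

**Lemma 2.** *If $\gamma_0\le M_0$, Algorithm 1 returns an $\varepsilon$-solution after at most $62N+8T(c)$ iterations.*

*Proof.* By Lemma 1, $0\le\Phi\le R^2/2$ throughout. The stopping rule therefore guarantees the accuracy.

First we count the iterations with $\theta<1$. We claim that $A'L_j\ge n_j^2$ at each of them.

- If $j<J$, this follows from $A\ge\hat A_j$.
- If $j=J$ and $\rho(\gamma_J)>c$, then $n_J=1$ and $A'L_J=(L_Ja)^2\ge1$.
- If $j=J$ and $\gamma_J>M_0$, then $\|V_{x,\gamma_J}(z)\|\le M_0+\gamma_J<L_Jt_J$, so $\theta<1$ is impossible.

Each such iteration thus decreases $\Phi$ by at least $\frac38n_j^2t_j^2=3c^2/(8e^2)$. Their number is at most $4e^2N/3<10N$.

An iteration with $\theta=1$ increases $\sqrt A$ by at least $a/(2\sqrt{A'})=1/(2\sqrt{L_j})$. Every iteration at level $j$ starts with $A<\hat A_{j-1}$. By Proposition 1, $n_j\le n_{j-1}\le2n_j$, and hence $L_j\le2L_{j-1}$. So the number of iterations with $\theta=1$ at level $j$ is at most
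$$1+2\sqrt{\hat A_{j-1}L_j}\le4n_{j-1}.$$
We sum this over three groups of levels.

- For $1\le j\le J$ we have $n_{j-1}\le2\lfloor c/\rho(\gamma_{j-1})\rfloor$. These levels contribute at most $8T(c)$.
- If $J=0$, then $n_0=1$, and level $0$ contributes at most $8$.
- A level $j\le0$ with $j<J$ is used only if $\hat A_j<R^2/(2\varepsilon)$, that is, $n_j<e2^jN$. These levels contribute at most $\sum_{j\le0}8e2^jN<44N$.

The total is at most $54N+8+8T(c)$. □

For $N=N_*+1$ we have $T(c)<N$, so Algorithm 1 makes at most $140N$ calls. If $\gamma_0>M_0$, the subgradient method reaches the error $M_0R/\sqrt N<\varepsilon$ in $N$ calls. This proves the upper bound.

For the lower bound we use the standard resisting oracle [Nemirovski, Yudin, 1983].

**Lemma 3.** *Let $F$ on $\mathbb R^m$ be convex, satisfy given bounds of the form (2), and have a minimizer of norm at most $R$. Suppose that:*

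- *for each $i\le m$ there is a function $F_i$ of $x_1,\dots,x_i$ whose derivatives of orders $0,\dots,p$ agree with those of $F$ wherever $x_i=\dots=x_m=0$;*
- *$F(x)-\min F>\varepsilon$ whenever $x_m=0$.*

*Then every deterministic method for this class needs at least $m$ calls in dimension $n\ge2m$.*

*Proof.* Take $x^0=0$. Suppose a method queries $w^1,\dots,w^{m-1}$ and outputs $w^m$. When $w^i$ is produced, choose a unit vector $v_i$ orthogonal to $w^1,\dots,w^i$ and to $v_1,\dots,v_{i-1}$. Answer the query using $F_i(\langle v_1,\cdot\rangle,\dots,\langle v_i,\cdot\rangle)$.

We have $\langle v_l,w^i\rangle=0$ for $l\ge i$. Hence all the answers are those of $f=F(\langle v_1,\cdot\rangle,\dots,\langle v_m,\cdot\rangle)$. This function belongs to the class, and $f(w^m)-f_*>\varepsilon$. □

**Lemma 4.** *If $m=\lfloor N_*/1600\rfloor\ge1$, there is a function $F$ as in Lemma 3 with the constants $M_0,\dots,M_p$.*

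*Proof.* Put $c=R/\sqrt{N_*}$. Since $T(c)\ge m$, we can choose $J'\le J$ and integers
$$1\le m_j\le c/\rho(\gamma_j)\quad(0\le j<J'),\qquad\sum_jm_j=m.$$

*Construction.* Define slopes $g_1>\dots>g_{m+1}$ as follows. Start from $g_1=\gamma_{J'-1}\le M_0$. For $j=J'-1,\dots,0$, descend from $\gamma_j$ to $\gamma_j/2$ in $m_j$ steps of ratio $2^{-1/m_j}$.

The block $E_j$ consists of the indices $i$ with $\gamma_j/2\le g_i\le\gamma_j$. Let $i_j$ be its first index. For $j\ge1$ its last index is $i_{j-1}$, and every index belongs to at most two blocks. Put
$$\lambda_i(x)=g_i(20c-x_i)\quad(i\le m),\qquad\lambda_{m+1}=0,\qquad\psi_j=\max_{i\in E_j}\lambda_i-\lambda_{i_j}.$$
The function $\psi_j$ is convex and $2\gamma_j$-Lipschitz. It depends only on the coordinates in $E_j$.

Let $\xi^1,\dots,\xi^p$ be independent random vectors with independent coordinates of density $\chi(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Let $h^{(j)}$ solve (4) for $\gamma=\gamma_j$. Define
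$$\bar\psi_j(x)=\mathbb E\,\psi_j\Big(x+4\sum_{k=1}^ph^{(j)}_k\xi^k\Big),\qquad F=\frac15\Big(\lambda_1+\sum_{j<J'}\bar\psi_j\Big).$$
The function $F$ is convex.

*Smoothness.* The Lipschitz constant of $F$ is at most $(g_1+2\sum_j\gamma_j)/5\le g_1\le M_0$.

Under the density $\chi$, the score $\chi'/\chi$ has mean zero and variance $\pi^2$. By independence and the Cauchy–Schwarz inequality, the density $Q_k$ of $4h_k^{(j)}\xi^k$ satisfies
$$\int|\partial_vQ_k|\le\frac{\pi\|v\|}{4h_k^{(j)}}\le\frac{\|v\|}{h_k^{(j)}}.$$
Write $\bar\psi_j=\psi_j*Q_1*\dots*Q_p$ and place one derivative on each of the first $k$ kernels. This shows that $\nabla^k\bar\psi_j$ is Lipschitz with constant $2\gamma_j/(h^{(j)}_1\cdots h^{(j)}_k)\le2M_k$. For $1\le k\le p$ and unit vectors $v_1,\dots,v_k$, it follows that
$$|(\nabla^kF(y)-\nabla^kF(x))[v_1,\dots,v_k]|\le\frac{2M_k}5\sum_j\|(y-x)_{E_j}\|\,\|(v_1)_{E_j}\|\le\frac{4M_k}5\|y-x\|.$$
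Thus (2) holds.

*Hidden coordinates.* The random shift in $\bar\psi_j$ changes each coordinate by at most $4\rho(\gamma_j)\le4c/m_j$. For $l,l+1\in E_j$ we have $g_l-g_{l+1}\ge g_l/(2m_j)$. Therefore
$$g_l(20c-5c/m_j)>g_{l+1}(20c+5c/m_j)>0.\tag{10}$$
Suppose $|x_l|<c/m$ for all $l\ge i$. By (10), after any such shift the values $\lambda_l$ with $l\in E_j$ and $l\ge i$ decrease strictly in $l$. There are three cases.

- If $i\in E_j$, the maximum in $\psi_j$ is attained at an index at most $i$.
- If all indices of $E_j$ exceed $i$, then $\psi_j=0$.
- If all are less than $i$, then $\psi_j$ does not involve $x_i,\dots,x_m$.

So $F(x)=F(x_1,\dots,x_i,0,\dots,0)$ on this open set. We take the right side as $F_i$.

*Minimizer and residual.* Let $x_*=(40c,\dots,40c)$. Near $x_*$, (10) shows that the shifted values $\lambda_l$ increase strictly within each block. So $\psi_j$ is affine there and equals the last $\lambda_l$ of the block minus the first. The shifts have mean zero, so the same holds for $\bar\psi_j$. The sum telescopes to $F=\lambda_{m+1}/5=0$ near $x_*$. By convexity $x_*$ is a minimizer, and $\|x_*\|=40c\sqrt m\le R$.

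Finally, $\bar\psi_j\ge\psi_j$ by Jensen's inequality. Choose the last index in each block $E_j$ with $j\ge1$, and the index $m$ in $E_0$. This gives $F\ge\lambda_m/5$. If $x_m=0$, then $F(x)\ge4cg_m\ge2c\gamma_0=2\varepsilon$. □

Lemmas 3 and 4 complete the proof of Theorem 1.

## Proofs of the corollaries and of Theorem 2

*Proof of Corollary 1.* Here $\rho(\gamma)=p(\gamma/M_p)^{1/p}$. Hence
$$T(R/\sqrt N)=\sum_{j\ge0}\lfloor2^{-j/p}X\rfloor,\qquad X=\frac1p\big(\kappa N^{-(p+1)/2}\big)^{1/p}.$$
This sum is zero for $X<1$, is always at most $2pX$, and is at least $pX/4$ for $X\ge2$. Substituting in (6), we get
$$\min\Big\{\Big(\frac{\kappa}{(2p)^p}\Big)^{\frac2{p+1}},\Big(\frac\kappa{4^p}\Big)^{\frac2{3p+1}}\Big\}-1\le N_*\le\min\Big\{\Big(\frac\kappa{p^p}\Big)^{\frac2{p+1}},(2^p\kappa)^{\frac2{3p+1}}\Big\}.$$
It remains to note that $p^{2p/(p+1)}\asymp p^2$. □

*Proof of Corollary 2.* For the upper bound, keep one constant $M_k$ and use Corollary 1, or the subgradient method if $k=0$.

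For the lower bound, let $N=N_*+1$ and $c=R/\sqrt N$, so that $T(c)<N$. If $\gamma_0>M_0$, then $S_0<N$. Otherwise the first term of (5) gives
$$c/N<\rho(\gamma_0)\le p\max_{k\ge1}(\gamma_0/M_k)^{1/k}.$$
For some $k$ this means $M_kR^{k+1}/\varepsilon<p^kN^{(3k+1)/2}$, and so $S_k<p^{2/3}N$. □

*Proof of Corollary 3.* The claim for one constant follows from Corollary 1. For the joint class, Corollary 2 covers bounded $p$, so let $p$ be large. Scale to $R=\varepsilon=1$. By Proposition 1,
$$\rho(\gamma)\asymp\frac\gamma{M_1}+p\Big(\frac\gamma{M_p}\Big)^{1/p}=S^{-3/2}(\tau+p\tau^{1/p}),\qquad\tau=\frac{\gamma}{\sqrt S}.$$
Let $S/p\le N\le S$, $c=N^{-1/2}$ and $Y=S^{3/2}/(p\sqrt N)$. The values $\gamma_j$ correspond to $\tau_j=2^j\sqrt{N/S}$, and $p^{-1/2}\le\tau_0\le1$.

There are $\Theta(\ln p)$ indices $j\ge0$ with $\tau_j\le p$. For these, $c/\rho(\gamma_j)\asymp Y$. For the others, $c/\rho(\gamma_j)\lesssim Yp/\tau_j$. Therefore $T(c)\lesssim Y\ln p$, and $T(c)\gtrsim Y\ln p$ once $Y$ exceeds an absolute constant.

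Take $N=\lceil\sigma S(\ln p/p)^{2/3}\rceil$ with $\sigma>0$ fixed. For large $p$ it lies in $[S/p,S]$. As $p\to\infty$, uniformly in $S\ge p$, we have $Y\ge\sqrt{S/N}\to\infty$ and $Y\ln p/N\to\sigma^{-3/2}$. A small absolute $\sigma$ thus gives $T(c)\ge N$, and a large one gives $T(c)<N$. Theorem 1 completes the proof. □

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 with $M_0=\infty$ and the first $p$ constants (7). For $c\le R$ and $j\ge0$ we have $\gamma_j\ge\varepsilon/R\ge Ge^{-2\ell}$. Proposition 1 and $k!\le k^k$ give
$$\rho(\gamma_j)\ge e^{-5}\delta\sum_{\ell/2\le k\le p}\frac1k\gtrsim\delta\Lambda.$$
Also $\rho(\gamma)\ge\gamma\delta/G$, so the nonzero terms of (5) have $\gamma_j\le Ge^\ell$. The number of such terms is $\lesssim\ell$. Hence $T(c)\ge N$ with $c=R/\sqrt N$ forces $c\gtrsim\delta\Lambda$ and $\ell c/(\delta\Lambda)\gtrsim N$. Thus $N_*\lesssim\min\{K^2,(K\ell)^{2/3}\}$.

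The function of Lemma 4 is not analytic, so the lower bound needs a different one. Define $\varphi$ by
$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(s)=\frac G\delta\tanh^{2p}\frac{\pi s}{4\delta}.$$
Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, Cauchy's estimates give $|\varphi^{(k+1)}|\le M_k$ on $\mathbb R$ for all $k\ge1$.

For $\zeta>0$ we have $\ln\tanh\zeta\ge-2/(e^{2\zeta}-1)$. If $s\ge3\delta\Lambda$ and $\zeta=\pi s/(4\delta)$, then
$$e^{2\zeta}-1\ge(1+p/\ell)^4-1\ge8p/\ell.$$
Hence $\varphi''(s)\ge(G/\delta)e^{-\ell/2}$ for these $s$. Since $2\Lambda>1$,
$$\varphi'(5\delta\Lambda)\ge Ge^{-\ell/2}.\tag{11}$$

Let $m=\lfloor\min\{(K/20)^2,(K\ell/80)^{2/3}\}\rfloor$. We may assume $m\ge1$. Put $q=e^{-\ell/(4m)}$, $g_i=Ge^{-\ell/2}q^i$, and
$$s_i=\frac{x_i-qx_{i+1}}2\quad(x_{m+1}=0),\qquad F(x)=\sum_{i=1}^m\big(\varphi(s_i)-g_is_i\big)=\sum_{i=1}^m\varphi(s_i)-\frac{g_1x_1}2.$$
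The linear map $x\mapsto s$ is invertible and has norm at most one. So $F$ is convex and belongs to the class (7).

The derivatives of $\varphi$ of order at most $p$ vanish at zero. The first condition of Lemma 3 therefore holds with $F_i=\sum_{l<i}\varphi(s_l)-g_1x_1/2$.

At the minimizer $\varphi'(s_i)=g_i$, so $0<s_i\le5\delta\Lambda$ by (11). Therefore
$$\|x_*\|\le\frac{10\delta\Lambda\sqrt m}{1-q}\le10\delta\Lambda\sqrt m\,\Big(1+\frac{4m}\ell\Big)\le R.$$
Since $\tanh^2(\pi/8)<1/e$ and $p\ge\ell$, we have $\varphi(\delta/2)\le G\delta e^{-\ell}/8=\varepsilon/8$. If $x_m=0$, then $s_m=0$, and
$$F(x)-\min F\ge\frac{g_m\delta}2-\varphi(\delta/2)\ge\varepsilon\Big(\frac{e^{\ell/4}}2-\frac18\Big)>\varepsilon.$$
Lemma 3 gives $\mathcal N\ge m$. □
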